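# FEDERATED AGENT LEARNING FROM FAILURES: COMPETING WITH OPTIMAL CENTRALIZED TRAINING UNDER DETERMINISTIC VERIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated training of LLM agents has been observed to keep pace with centralized training, even when task difficulty varies widely across clients. We prove a guarantee of this kind against the *best possible* centralized learner. Fix any finite strategy class, any client task distributions, and a deterministic binary verifier with one accepted outcome per task instance. Suppose that some centralized learner guarantees success rate $v$ with $N$ episodes for every target in the class. Then repeatedly **deploying the current model and refitting it to the observed successes and failures** reaches $v-\varepsilon$ after $O(N^2/\varepsilon^2)$ refits, provided each refit has error $O(\varepsilon/N)$. The fitting routine is arbitrary. No exploration bonus, curriculum, prior, or base-model coverage is needed. For verifiers with any number of accepted outcomes, $O(N/\varepsilon)$ refits and a final distillation compete with all learners that tolerate one more accepted outcome. For softmax mixtures over a class containing a perfect strategy, local training with parameter averaging meets these benchmarks with no error floor from heterogeneity or local steps. Lower bounds show that the round counts are nearly optimal in the worst case, and that discarding all-fail groups, as GRPO does, can cost exponentially many episodes. The results concern episodes and rounds, not computation or formal privacy.

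## 1 INTRODUCTION

The paper *Federated Agent Reinforcement Learning* (FARL) introduced FEDAGENT, in which clients run policy optimization on their own tasks and a server averages the results. In its experiments, FEDAGENT matches centralized training and tolerates *Preference*, *Coverage*, and *Hardness Heterogeneity*. Its convergence theorem does not explain these findings. That theorem assumes a Polyak–Łojasiewicz (PL) inequality, and its error floor grows with heterogeneity and with the number of local steps.

Hardness is the main obstacle to an explanation. A client may never see a success until other clients have taught the model easier tasks. Whether this happens depends on the whole task population, which no client sees. A centralized learner could inspect every task and design the ideal curriculum. This raises the question: ***can uncoordinated on-policy clients learn whatever the best centralized learner can?***

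For deterministic verifiers and the minimax benchmark defined in Section 3, they can, with polynomial overhead, as long as they learn from failures. The reason is that **a stalled run is itself a lower bound**. If training keeps producing models that fail in new ways, then those models define a search problem that is hard for every learner.

The main results are as follows:

- **A reduction to supervised fitting (Theorem 1).** Any routine that fits the clients' past episodes with small error yields an agent that competes with the minimax centralized learner. This holds for every strategy class and task population, including stochastic, partially observed environments. When several outcomes are accepted, we add a distillation step, and in stochastic environments the benchmark must tolerate one extra accepted outcome.

- **A proved substitute for the PL condition (Theorem 2).** With unique accepted outcomes, the gap to the $N$-episode benchmark is at most $(N+2)\sqrt\rho$. Here $\rho$ is the probability that an on-policy episode contradicts an independently sampled strategy.

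- **Model averaging without an error floor (Theorem 3).** For softmax mixtures over a realizable class, averaging drives $\rho$ to zero under arbitrary task heterogeneity. With large steps and $B$ sweeps over the clients, the speedup is linear in clients and local steps, up to a factor $e^{d/B}$. Here $e^{-d}$ is the initial weight of a perfect strategy.

- **Lower bounds (Theorem 4).** Hardness heterogeneity can force every $B$-round protocol to spend $\Omega(e^{d/(B+1)})$ episodes. Trainers that discard all-fail groups can need exponentially many episodes, whatever their architecture.

## 2 FEDERATED AGENT LEARNING FROM FAILURES

**Agents and environments.** All underlying sets are finite. A *seed* $\omega$ consists of a task and all the environment's randomness. Client $k\in[K]$ draws seeds from an arbitrary distribution $\mathcal D_k$, and $\mathcal D=\frac1K\sum_k\mathcal D_k$. A deterministic policy $\pi$ produces an *outcome* $y_\pi(\omega)$. Let $Y(\omega)$ be the set of outcomes attainable on $\omega$, and let $\Gamma_\pi$ be the set of outcomes that $\pi$ produces on some seed. The only property we use is

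$$\Gamma_\pi\cap Y(\omega)=\{y_\pi(\omega)\}.\tag{1}$$

It holds in two standard cases.

- In any episodic, partially observed environment, let the outcome be the whole trajectory. If a trajectory on $\omega$ agrees with $\pi$ at every step, then $\pi$ reproduces it on $\omega$.
- In a *deterministic environment*, the seed is the task. The outcome may then be the task together with the final answer or state. The sets $Y(\omega)$ are disjoint, and tasks can be replayed.

A class $\mathcal F$ of at least two deterministic policies, called *strategies*, describes the models that training can produce. One example is a fixed network under greedy decoding, with all its admissible weights.

**Verifier and objective.** The clients share an unknown verifier, which is a set $R$ of accepted outcomes. An episode reveals its outcome $y$ and the reward $r=\mathbf 1\{y\in R\}$. For any set $A$ of outcomes, write

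$$J_A(\pi)=\Pr_{\omega\sim\mathcal D}[y_\pi(\omega)\in A].$$

The global objective is $J=J_R$. We call $R$ *$s$-sparse* if $|R\cap Y(\omega)|\le s$ for every $\omega$. The value $s=\infty$ imposes no restriction. We call $R$ *realizable* if $\Gamma_{f^\star}\subseteq R$ for some $f^\star\in\mathcal F$.

**Local objective.** Given some episodes on a seed $\omega$, a strategy $f$ has an *$s$-conflict* with them if either of the following holds:

1. $y_f(\omega)$ has already been rejected.
2. $s$ distinct outcomes have been accepted, and $y_f(\omega)$ is none of them.

Thus an $\infty$-conflict repeats a failure, and a $1$-conflict repeats a failure or abandons a success. By (1), these two kinds can be checked from single stored episodes by testing whether $y\in\Gamma_f$. They require no replay. If $R$ is $s$-sparse and realizable, then $f^\star$ never has an $s$-conflict.

---

**Algorithm 1** Deploy and refit

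1. **For** stages $t=1,\dots,T$:
   - **Fit** $f_t\in\mathcal F$ to have few conflicts with the stored episodes, using any federated supervised routine.
   - **Clients** run $f_t$ on their own tasks and store the episodes locally.
2. **Return** $f_T$, or distill the accepted episodes into a policy $\hat\pi$.

---

**Fitting errors.** The error of the fitting routine is

$$e_s=\max_{t\le T}\ \Pr_{\omega\sim\mathcal D}\big[f_t\text{ has an $s$-conflict with the episodes of }f_1,\dots,f_{t-1}\text{ on }\omega\big].$$

Let $A_t=R\cap\bigcup_{i\le t}\Gamma_{f_i}$ be the accepted outcomes produced by the first $t$ models. Fix an output class $\Pi\supseteq\mathcal F$, which may contain all policies. Distillation chooses $\hat\pi\in\Pi$, with error

$$e'=\max_{\pi\in\Pi}J_{A_T}(\pi)-J_{A_T}(\hat\pi).$$

Distillation is also a supervised problem on the stored episodes, because (1) gives

$$J_{A_T}(\pi)=\sum_{t\le T}\Pr\big[y_{f_t}(\omega)\in (A_t\setminus A_{t-1})\cap\Gamma_\pi\big].$$

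## 3 THE CENTRALIZED BENCHMARK

A *centralized learner with budget $N$* knows $\mathcal F$, the dynamics, and every $\mathcal D_k$. It sees independent seeds $\omega_1,\dots,\omega_N\sim\mathcal D$. It adaptively asks the verifier about at most $N$ outcomes in $\bigcup_jY(\omega_j)$, and then outputs a policy in $\Pi$. It may randomize and has unlimited computation. This covers every $N$-episode algorithm on tasks drawn from the pooled distribution, including those that reorder or replay seeds.

Let $\mathcal R_s$ be the set of realizable $s$-sparse verifiers. The benchmark is

$$v_s(N)=\sup_{\text{learners}}\ \min_{R'\in\mathcal R_s}\ \mathbb E\,J_{R'}(\text{output when trained on }R').\tag{2}$$

The class, dynamics, and task population are fixed in (2). Only the verifier is worst-case. The benchmark therefore exploits any easy-to-hard structure that is valid for all targets in the class.

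**Example.** Let $\mathcal F=\{0,1\}^n$, and let task $j$, uniform on $[n]$, ask for the first $j$ bits of the target. A uniform base model solves task $j$ with probability $2^{-j}$, so guarantees based on its coverage are exponential in $n$. Yet $v_1(N)\ge1-1/n$ for some $N=O(n\log n)$, by learning one bit at a time.

## 4 THEORETICAL ANALYSIS ON CONVERGENCE

**Theorem 1** (Refitting competes with every centralized learner). *Let $R$ be $s$-sparse, and let $f_1,\dots,f_T$ be any sequence in $\mathcal F$. The following hold for every $N$.*

*(a) **Unique outcomes.** If $s=1$, the last iterate satisfies*
$$J(f_T)\ \ge\ v_1(N)-\frac{2(N+1)}{\lfloor\sqrt T\rfloor}-(2N+3)\,e_1 .$$

*(b) **Arbitrary verifiers.** For every $s\in\{1,2,\dots,\infty\}$,*
$$J(\hat\pi)\ \ge\ v_{s+1}(N)-(N+1)\Big(\frac1T+e_\infty\Big)-e' .$$

*(c) **No extra accepted outcome.** If the environment is deterministic and $s\le T$,*
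$$J(\hat\pi)\ \ge\ v_s(N)-2(N+1)\Big(\frac1{\lfloor\sqrt{T/s}\rfloor}+e_s\Big)-e' .$$

**Remark.** The proof is in Appendix A. The theorem has five consequences.

1. **No designed exploration.** The fitter may break ties adversarially. It needs no prior and does not know $N$. In part (b), it does not know $s$ either.

2. **No explicit size dependence.** The horizon, the number of actions, and $|\mathcal F|$ matter only through the benchmark and the supervised errors.

3. **Local training is matched too.** The theorem applies with any $\mathcal D_k$ in place of $\mathcal D$, and $e_1$ then grows by at most a factor $K$. In part (a), one model thus competes with the best pooled learner and with every client's best local learner.

4. **Checkpoints certify hardness.** One may take $\mathcal F=\{f_1,\dots,f_T\}$ after the run. If accurate refitting stalls for long enough, every budget-$N$ learner also stalls on some verifier realized by a checkpoint.

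5. **The stage counts are nearly tight.** At constant accuracy and up to logarithms, arbitrary fitters need the $N^2$ stages of part (a). All protocols with polynomially many episodes need the $N$ stages of part (b). Both are worst-case statements, proved in Theorem 4.

Empirical fitting gives small error under partial participation, whatever the heterogeneity.

**Corollary 1.** *Let $s\in\{1,\infty\}$ and $R\in\mathcal R_s$. Deploy each model for $\ell$ rounds. In each round, sample $M$ clients uniformly without replacement, and let each run one fresh episode. Let $f_t$ be any strategy with no $s$-conflict with the stored episodes. Then, with probability at least $1-\beta$,*
$$e_s\le\frac{\log(|\mathcal F|/\beta)}{M\ell}.$$
*For $s=1$ and fixed $M$, a total of $O(N^3\varepsilon^{-3}\log(|\mathcal F|/\beta))$ episodes therefore gives $J(f_T)\ge v_1(N)-\varepsilon$.*

We next consider a distribution $\nu$ on $\mathcal F$, executed by sampling one strategy per episode. Fix a conflict type, $1$ or $\infty$. Let $\rho_k(g,f)$ be the probability that $f$ conflicts with an episode of $g$ on a seed from $\mathcal D_k$. Put

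$$\rho(g,f)=\frac1K\sum_k\rho_k(g,f),\qquad \rho(\nu)=\mathbb E_{g,f\sim\nu}\,\rho(g,f),$$

where $g$ and $f$ are independent.

**Theorem 2** (A substitute for the PL condition). *Let $R$ be $1$-sparse, and use $1$-conflicts. For every distribution $\nu$ on $\mathcal F$ and every $N$,*
$$v_1(N)-J(\nu)\le(N+2)\sqrt{\rho(\nu)}.$$

**Remark.** Some substitute is needed, because a bounded differentiable objective satisfying PL on all of Euclidean space is constant. To see this, let $\theta_\epsilon$ minimize $J(\theta)+\epsilon\sqrt{1+\|\theta\|^2}$. Then $\|\nabla J(\theta_\epsilon)\|\le\epsilon$ and $J(\theta_\epsilon)\to\inf J$ as $\epsilon\to0$, so PL forces $\sup J=\inf J$. Theorem 2 permits plateaus, but only where the centralized benchmark does little better.

## 5 IMPACT OF DIFFERENT DECENTRALIZED SETTINGS

**Setup.** We now replace the black-box fitter with the local-update-and-average loop of FEDAGENT. The model is $\nu_\theta=\operatorname{softmax}(\theta)$, where $\theta\in\mathbb R^{\mathcal F}$. The initial distribution $\nu_0$ is arbitrary with full support, and $d=\log(1/\nu_0(f^\star))$.

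---

**Algorithm 2** Model averaging with conflict updates

1. Initialize $\theta_0=\log\nu_0$.
2. **For** rounds $t=0,\dots,T-1$:
   - **Server:** send $\theta_t$ to a set $S_t$ of $M$ clients.
   - **Each selected client**, $\tau$ times: run a fresh episode of its current model, and subtract $\eta$ from the logit of every conflicting strategy.
   - **Server:** set $\theta_{t+1}$ to the uniform average of the returned vectors.

---

Write $\nu[y]=\nu\{f:y\in\Gamma_f\}$. Up to adding a constant to all logits, the local update is a natural-gradient step on $\log\nu_\theta[y]$. Its advantage is $(2r-1)\nu_\theta[y]$ for $1$-conflicts and $(r-1)\nu_\theta[y]$ for $\infty$-conflicts.

We study two settings.

- **Setting I (any step size).** The sets $S_t$ are independent and uniform. The output $\hat\nu$ is a uniformly chosen iterate among $\nu_{\theta_0},\dots,\nu_{\theta_{T-1}}$.

- **Setting II (large steps).** Here $\eta\ge Md$. The schedule is fixed and splits into $B$ consecutive *sweeps*, each containing every client at least once. Let $V_j$ be the set of strategies whose logits are unchanged after sweep $j$, with $V_0=\mathcal F$. Put $Z_j=\nu_0(V_j)/\nu_0(V_{j-1})$. The output is $\hat\nu=\nu_0(\cdot\mid V_j)$, with $j$ drawn in proportion to $Z_j$.

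**Theorem 3** (Convergence of model averaging). *Let $R\in\mathcal R_s$. Use $1$-conflicts if $s=1$, or $\infty$-conflicts for any $s$. For all client distributions, $\mathbb E\rho(\hat\nu)\le\bar\rho$, where*
$$\bar\rho=\frac{d}{(1-e^{-\eta})\,T}\ \text{ in Setting I},\qquad \bar\rho=\frac{2d\,e^{d/B}}{K\tau B}\ \text{ in Setting II}.$$
*With $1$-conflicts, for every $N$,*
$$\mathbb EJ(\hat\nu)\ge v_1(N)-(N+2)\sqrt{\bar\rho}.$$
*With $\infty$-conflicts, one further sweep with $n$ episodes per client yields $\hat\pi\in\Pi$ such that, for every $N$,*
$$\mathbb EJ(\hat\pi)\ge v_{s+1}(N)-(N+1)\sqrt{\bar\rho}-\sqrt{\frac{8\log(2|\Pi|)}{\bar\rho Kn}} .$$

**Result Analysis.** The proof is in Appendix B. For this parametrization and benchmark, none of the three floor terms in FARL's bound is present. Setting I converges for any $M$, any $\tau$, and any constant step size. In Setting II, once $B\ge d$, the bound depends on the budget only through $K\tau B$, up to a constant. With fewer sweeps, local work substitutes for communication at the price $e^{d/B}$. The guarantees hold for each fixed verifier, which need not be drawn from $\nu_0$.

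## 6 IMPACT OF HETEROGENEITY CHALLENGES

The bounds in Corollary 1 and Theorem 3 depend on the client distributions only through their average $\mathcal D$. Redistributing a fixed population by task type, pool size, or difficulty leaves them unchanged. Hardness nevertheless limits how few rounds suffice and which updates can work.

A *$B$-round protocol* lets each client adapt freely on its own tasks within a round, and allows unlimited communication between rounds. A stage of Algorithm 1 counts as one such round.

A trainer *discards all-fail groups* if it sees tasks only through fixed-size groups of attempts, and retains neither the task nor the attempts of a group with no success. GRPO without a KL or entropy term, as in Equation (2) of FARL, is of this kind.

**Theorem 4** (Lower bounds). *Each instance below has a deterministic environment.*

*(a) **Rounds.** Let $B\ge1$, $g\ge2$, and $n=(B+1)g$. There is an instance with $|\mathcal F|=2^n$ and $v_1(N)\ge v_2(N)\ge1-1/n$ at $N=\lceil4n\log n\rceil$. Every $B$-round protocol with at most $Q$ episodes has, for some $R\in\mathcal R_1$,*
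$$\mathbb EJ\le\tfrac12+(Q+1)2^{-g}.$$

*(b) **Arbitrary fitters.** For $n\ge3$, there is an instance with $v_1(\lceil2n\log n\rceil)\ge1-1/n$, a verifier in $\mathcal R_1$, and a sequence with $e_1=0$, such that $J(f_T)<1/2$ for all $T\le n^2/2$.*

*(c) **Discarded failures.** For $n\ge3$, there are a class of size $4^n$ and a family of task populations, each with $v_1(\lceil20n\log n\rceil)\ge0.9(1-1/n)$. Every trainer that discards all-fail groups and uses at most $Q$ episodes has, for some population in the family and some $R\in\mathcal R_1$,*
$$\mathbb EJ\le0.1+(Q+1)(3/4)^n .$$

**Result Analysis.** The proof is in Appendix C. In part (a), uniform $\nu_0$ gives $2^g=e^{d/(B+1)}$. **The exponent in Theorem 3 is therefore optimal up to one round under full participation.** Taking $g=\Theta(\log^2B)$ shows that protocols with polynomially many episodes can need $\Omega(N/\log^3N)$ rounds. The cause is heterogeneity: if every client held the pooled distribution, one round would suffice.

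Part (c) shows that **learning from failures is necessary**. On those instances, Algorithm 2 approaches success rate $0.9(1-1/n)$ with polynomially many episodes. GRPO stays near or below $0.1$ for exponentially long, even when run centrally.

## 7 RELATED WORK

**Federated RL.** FARL combines FedAvg (McMahan et al., 2017) with GRPO (Shao et al., 2024). Exploration guarantees for federated RL typically concern specific model families, such as linear MDPs (Liang et al., 2026). Tao et al. (2019) give tight round trade-offs for collaborative bandits.

**RL with verifiable rewards.** Foster et al. (2025), Mousavi-Hosseini and Erdogdu (2026), and Rajaraman et al. (2026a) give guarantees governed by base-model coverage. Huang et al. (2026) and Rajaraman et al. (2026b) prove easy-to-hard learning for particular compositional families. Our results do not assume a particular mechanism of transfer. They are consistent with the coverage lower bounds, since the benchmark is small on statistically hard instances. Zhu et al. (2025) demonstrate the value of negative updates, and Nie et al. (2026) analyze the signal that GRPO loses on all-fail groups.

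**General learnability.** Extended teaching dimensions (Hegedüs, 1995) and the Decision-Estimation Coefficient (Foster et al., 2021) yield broadly near-optimal learners by solving exploration-design problems. Reductions such as that of Kakade and Langford (2002) rely on an exploratory distribution. For general reward classes, greedy learning can fail (Slivkins et al., 2025), and efficient fitting need not give efficient bandit learning (Brukhim et al., 2025). To our knowledge, it was not known that an arbitrary accurate fitter is polynomially competitive for every class and task distribution in the present setting.

**Borrowed techniques.** Lemma 1 is the standard reference-environment argument behind the learnability lower bounds above. Extracting a hard family from a stalled run is related to the greedy step in the sunflower lemma (Erdős and Rado, 1960) and to certificate arguments for decision trees (Blum and Impagliazzo, 1987). Algorithm 2 uses the weighted-majority update (Littlestone and Warmuth, 1994). Theorem 2 has the form of an information-ratio bound (Russo and Van Roy, 2016). Appendix B uses the exponential-moment method of Zhang (2006), and Theorem 4(a) follows the pattern of pointer chasing (Nisan and Wigderson, 1993).

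## 8 CONCLUSION

With a deterministic binary verifier, accurate supervised fitting of on-policy episodes is enough to compete with minimax centralized training, with polynomial overhead and under arbitrary task heterogeneity. Multiple accepted outcomes add a distillation step and, in stochastic environments, one outcome of slack in the benchmark.

The results have limits. The benchmark is informative only when the class allows transfer between tasks. Theorem 1 does not bound the computation or communication of the fitter, and Algorithm 2 has one parameter per strategy. We do not treat noisy verifiers, and keeping episodes local is not a formal privacy guarantee.

## REFERENCES

- Blum, Impagliazzo. Generic oracles and oracle classes. FOCS, 1987.
- Brukhim, Pacchiano, Dudík, Schapire. On the hardness of bandit learning. COLT, 2025.
- Erdős, Rado. Intersection theorems for systems of sets. J. London Math. Soc., 1960.
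- FARL. *Federated Agent Reinforcement Learning.* Manuscript.
- Foster, Kakade, Qian, Rakhlin. The statistical complexity of interactive decision making. 2021.
- Foster, Mhammedi, Rohatgi. Is a good foundation necessary for efficient reinforcement learning? COLT, 2025.
- Hegedüs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.
- Huang et al. On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872, 2026.
- Kakade, Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- Liang, Zhang, Xue. Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193, 2026.
- Littlestone, Warmuth. The weighted majority algorithm. Information and Computation, 1994.
- McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
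- Mousavi-Hosseini, Erdogdu. Post-training with policy gradients: optimality and the base model barrier. arXiv:2603.06957, 2026.
- Nie et al. Gradient starvation in binary-reward GRPO. arXiv:2605.07689, 2026.
- Nisan, Wigderson. Rounds in communication complexity revisited. SIAM J. Computing, 1993.
- Rajaraman et al. Learning to reason with curriculum I and II. arXiv:2603.18325 (2026a) and arXiv:2606.27721 (2026b).
- Russo, Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- Shao et al. DeepSeekMath. arXiv:2402.03300, 2024.
- Slivkins, Xu, Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. 2025.
- Tao, Zhang, Zhou. Collaborative learning with limited interaction. FOCS, 2019.
- Zhang. From ε-entropy to KL-entropy. Annals of Statistics, 2006.
- Zhu et al. The surprising effectiveness of negative reinforcement in LLM reasoning. 2025.

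## A PROOF OF THE CONVERGENCE

### A.1 PROOF SKETCH

**(1) Find a stalled window.** A seed has at most $s$ accepted outcomes to discover. Some window of $m$ consecutive models therefore discovers almost nothing.

**(2) Its failures are nearly disjoint.** Accurate fitting makes repeated failures rare. Outside the successes already known, the models in the window almost always produce different outcomes.

**(3) Use the window as a hard instance.** Declare a random model in the window to be correct. Each query has roughly a $1/m$ chance of detecting which one it is. A learner with $N\ll m$ queries cannot do much better than the known successes, so neither can $v_s(N)$.

### A.2 A MORE DETAILED PROOF

**Lemma 1** (Hardness certificate). *Let $\mathbf R$ be a random member of $\mathcal R_s$, and let $A$ be any fixed set of outcomes. For $\delta\ge0$, define*
$$q(y)=\Pr[y\in\mathbf R\,\triangle\,A],\qquad h_\delta=\mathbb E_{\omega\sim\mathcal D}\sum_{y\in Y(\omega)}(q(y)-\delta)_+ .$$
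*Then*
$$v_s(N)\le\max_{\pi\in\Pi}J_A(\pi)+(N+1)(\delta+h_\delta).$$

*Proof.* Fix a learner. We may assume that it respects its budget and outputs a policy on every answer sequence. Run it with the verifier $A$, obtaining a query set $\mathcal Q$ and an output $\pi$. Both are independent of $\mathbf R$.

With the same seeds and coins, the run on $\mathbf R$ is identical unless $\mathcal Q$ meets $\mathbf R\triangle A$. That event has probability at most

$$\mathbb E\sum_{y\in\mathcal Q}q(y)\le N\delta+\mathbb E\sum_{j=1}^N\sum_{y\in Y(\omega_j)}(q(y)-\delta)_+=N(\delta+h_\delta).$$

For each fixed $\pi$,

$$\mathbb E J_{\mathbf R}(\pi)\le J_A(\pi)+\mathbb E_\omega\, q(y_\pi(\omega))\le J_A(\pi)+\delta+h_\delta .$$

Success rates lie in $[0,1]$, so these two estimates bound the learner's average performance over $\mathbf R$. Its worst-case performance is no larger. ∎

**Proof of Theorem 1(b).** Put $A=A_T$ and $\mathbf R=A\cup\Gamma_{f_t}$, with $t$ uniform on $[T]$. Since $A\subseteq R$, property (1) gives $\mathbf R\in\mathcal R_{s+1}$.

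Fix $\omega$ and $y\in Y(\omega)$. If $y\in A$, then $q(y)=0$. Otherwise $q(y)=c_y/T$, where $c_y$ counts the models producing $y$ on $\omega$. If $y\notin A$ and $c_y\ge1$, then $y$ is rejected, so $c_y-1$ of those models repeat a failure. Hence $\sum_y(q(y)-1/T)_+$ is at most the fraction of models with an $\infty$-conflict on $\omega$.

It follows that $h_{1/T}\le e_\infty$. Apply Lemma 1 and use

$$\max_{\pi\in\Pi}J_{A_T}(\pi)=J_{A_T}(\hat\pi)+e'\le J(\hat\pi)+e'.\tag{3}$$

This proves part (b). ∎

**Proof of Theorem 1(a) and (c).** Let $m=\lfloor\sqrt{T/s}\rfloor$.

**A. Choosing the window.** Split the first $sm^2\le T$ stages into $sm$ windows of length $m$. For each seed, $A_t\cap Y(\omega)$ grows in at most $s$ windows. So there is a window $W=\{a+1,\dots,a+m\}$ for which

$$G=\{\omega:A_{a+m}\cap Y(\omega)\ne A_a\cap Y(\omega)\}$$

has probability at most $1/m$. Put $A=A_a$.

**B. Constructing the verifiers.** For $t\in W$, define $R_t$ on each $Y(\omega)$ as follows. Add $y_{f_t}(\omega)$ to $A\cap Y(\omega)$. If this gives $s+1$ elements, delete one of the old elements.

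For $s=1$, this rule gives $R_t=\Gamma_{f_t}$ by (1). In part (c), it is well defined because the sets $Y(\omega)$ are disjoint. In both cases $R_t\in\mathcal R_s$. Let $\mathbf R=R_t$, with $t$ uniform on $W$.

**C. Bounding $h_{1/m}$.** Let $x(\omega)$ count the $t\in W$ for which $f_t$ has an $s$-conflict with the earlier models' episodes on $\omega$. Then $\mathbb Ex\le me_s$. There are two cases.

- Suppose $|A\cap Y(\omega)|=s$. If $y_{f_t}(\omega)\in A$, then $R_t$ and $A$ agree on $Y(\omega)$. Otherwise they differ at exactly two outcomes, and $f_t$ has a conflict of the second kind. So $\sum_{y\in Y(\omega)}q(y)\le2x(\omega)/m$.

- Suppose $|A\cap Y(\omega)|<s$. Then $q$ vanishes on $A\cap Y(\omega)$. On the rest of $Y(\omega)$, it is the fraction of window models producing that outcome. As in part (b), rejected outcomes contribute at most $x(\omega)/m$ to $\sum_y(q(y)-1/m)_+$. Accepted outcomes contribute at most $\mathbf 1\{\omega\in G\}$ in total.

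Therefore $h_{1/m}\le2e_s+1/m$, and Lemma 1 gives

$$v_s(N)\le\max_{\pi\in\Pi}J_A(\pi)+2(N+1)(1/m+e_s).\tag{4}$$

**D. The output.** Part (c) follows from $A\subseteq A_T$, (3), and (4).

For part (a), every $\pi$ satisfies $J_A(\pi)\le\Pr[A\cap Y(\omega)\ne\emptyset]$. On this event $f_T$ either succeeds or has a $1$-conflict, because $T>a$. So $\max_\pi J_A(\pi)\le J(f_T)+e_1$, and (4) completes the proof. ∎

**Proof of Corollary 1.** Fix $f$. Given the past, the probability that $f$ has no conflict in one round of stage $i$ is

$$\mathbb E_S\prod_{k\in S}(1-\rho_k(f_i,f))\le(1-\rho(f_i,f))^M\le e^{-M\rho(f_i,f)}.$$

The first step is Maclaurin's inequality: the mean product over $M$-subsets of nonnegative numbers is at most the $M$-th power of their mean. Thus

$$\mathbf 1\{f\text{ has no conflict before stage }t\}\cdot\exp\Big(M\ell\sum_{i<t}\rho(f_i,f)\Big)$$

is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $|\mathcal F|/\beta$ with probability at most $\beta/|\mathcal F|$.

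A union bound over $f$ shows that, with probability at least $1-\beta$, every $t$ satisfies

$$\sum_{i<t}\rho(f_i,f_t)\le\frac{\log(|\mathcal F|/\beta)}{M\ell}.$$

For $s\in\{1,\infty\}$, each conflict involves a single episode, so this sum bounds the conflict probability of $f_t$. For the last claim, apply Theorem 1(a) with $T=\lceil4(N+1)/\varepsilon\rceil^2$ and the least $\ell$ such that $M\ell\ge2(2N+3)\log(|\mathcal F|/\beta)/\varepsilon$. ∎

**Proof of Theorem 2.** Let $p(\omega)$ be the success probability of $\nu$ on $\omega$. By (1),

$$\rho(\nu)=\mathbb E_\omega\Big[\sum_{y\in Y(\omega)\setminus R}\nu[y]^2+p(\omega)(1-p(\omega))\Big].\tag{5}$$

Take $A=\{y\in R:\nu[y]>1/2\}$ and $\mathbf R=\Gamma_f$ with $f\sim\nu$. Then $q(y)=\nu[y]$ at rejected outcomes. At the accepted outcome, if there is one, $q(y)=\min(p,1-p)$. By (5),

$$\mathbb E_\omega\sum_{y\in Y(\omega)}q(y)^2\le\rho(\nu).$$

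Since $(q-\delta)_+\le q^2/(4\delta)$, we get $\inf_{\delta>0}(\delta+h_\delta)\le\sqrt{\rho(\nu)}$. Also, every $\pi$ satisfies

$$J_A(\pi)\le\Pr[p>1/2]\le\mathbb E\big[p+\min(p,1-p)\big]\le J(\nu)+\sqrt{\rho(\nu)}.$$

Lemma 1 now gives the claim. ∎

## B PROOF OF THEOREM 3

The strategy $f^\star$ never conflicts, so its logit never changes.

**A. Setting I.** The potential $\Phi(\theta)=-\log\nu_\theta(f^\star)$ is convex and nonnegative, with $\Phi(\theta_0)=d$. A local step with conflict set $C$ changes it by

$$\log\big(1-(1-e^{-\eta})\nu_\theta(C)\big)\le-(1-e^{-\eta})\nu_\theta(C)\le0 .$$

By convexity, $\Phi(\theta_{t+1})$ is at most the mean of the clients' final potentials. Keep only the decrease from each client's first step, which is taken at $\theta_t$. Averaging over the uniform client sample gives

$$\mathbb E[\Phi(\theta_{t+1})\mid\theta_t]\le\Phi(\theta_t)-(1-e^{-\eta})\rho(\nu_{\theta_t}).$$

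Summing over $t$ proves the bound.

**B. Setting II.** Write $\mu_j=\nu_0(\cdot\mid V_j)$. Fix sweep $j$ and condition on everything before it. Order its episodes by round, then by client, then by local step.

Every strategy outside $V_{j-1}$ has already lost at least $\eta/M\ge d$ from its logit. Each local model $\theta$ in the sweep therefore has normalizer

$$\sum_fe^{\theta_f}\le\nu_0(V_{j-1})+e^{-d}\le2\nu_0(V_{j-1}),$$

where we used $f^\star\in V_{j-1}$. Strategies in $V_j$ are never penalized during the sweep. Hence, on every sample path,

$$\nu_\theta(g)\ge\tfrac12Z_j\,\mu_j(g)\qquad\text{for all }g.\tag{6}$$

Let $p_i(f)$ be the probability, given the past, that episode $i$ conflicts with $f$. Since $(1-p)e^p\le1$, successive conditioning gives

$$\mathbb E\Big[\mathbf 1\{f\in V_j\}\exp\Big(\sum_ip_i(f)\Big)\Big]\le1\qquad\text{for }f\in V_{j-1}.\tag{7}$$

Every client runs at least $\tau$ episodes in the sweep. By (6), on every sample path,

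$$\sum_ip_i(f)\ge\tfrac12K\tau Z_j\,\mathbb E_{g\sim\mu_j}\rho(g,f).$$

Substitute this into (7) and average over $f\sim\mu_{j-1}$, using $\mu_{j-1}(f)\mathbf 1\{f\in V_j\}=Z_j\mu_j(f)$. Jensen's inequality over $f$ gives

$$\mathbb E\big[Z_j\exp\big(\tfrac12K\tau Z_j\,\rho(\mu_j)\big)\big]\le1 .$$

Applying Jensen's inequality again yields

$$\tfrac12K\tau\,\mathbb E[Z_j\rho(\mu_j)]\le\mathbb E\log(1/Z_j).$$

Now $\prod_jZ_j=\nu_0(V_B)\ge e^{-d}$. Summing over sweeps gives $\mathbb E\sum_jZ_j\rho(\mu_j)\le2d/(K\tau)$. The AM–GM inequality gives $\sum_jZ_j\ge Be^{-d/B}$ on every path. Thus

$$\mathbb E\rho(\hat\nu)=\mathbb E\,\frac{\sum_jZ_j\rho(\mu_j)}{\sum_jZ_j}\le\frac{2d\,e^{d/B}}{K\tau B}.$$

**C. Success rate with $1$-conflicts.** Apply Theorem 2 to $\hat\nu$ and use the concavity of the square root.

**D. Success rate with $\infty$-conflicts.** Condition on $\hat\nu$. Set

$$\delta=\sqrt{\bar\rho}/2,\qquad A=\{y\in R:\hat\nu[y]>\delta\},\qquad \mathbf R=A\cup\Gamma_f\ \text{ with } f\sim\hat\nu.$$

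Then $\mathbf R\in\mathcal R_{s+1}$. Accepted outcomes have $q(y)\le\delta$, and rejected ones have $q(y)=\hat\nu[y]$. For $\infty$-conflicts, $\rho$ is given by (5) without its second term. So $h_\delta\le\rho(\hat\nu)/(4\delta)$. Taking expectations in Lemma 1 gives

$$v_{s+1}(N)\le\mathbb E\max_{\pi\in\Pi}J_A(\pi)+(N+1)\sqrt{\bar\rho}.$$

In the final sweep, each client runs $n$ episodes of $\hat\nu$. For every $\pi\in\Pi$, it reports the empirical mean of $\mathbf 1\{y\in A\cap\Gamma_\pi\}/\hat\nu[y]$. The server averages these vectors and returns a maximizer $\hat\pi$.

By (1), the estimate for $\pi$ has mean $J_A(\pi)$. It averages $Kn$ independent variables in $[0,1/\delta]$. Hoeffding's lemma bounds the expected maximum absolute error by $\sqrt{\log(2|\Pi|)/(2\delta^2Kn)}$. Selection loses at most twice this amount, which is the last term in the theorem. Finally, $J\ge J_A$. ∎

## C PROOF OF THE LOWER BOUNDS

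In all three instances, an outcome is a task together with an answer.

**Proof of Theorem 4(a).** Let $\mathcal F=\{0,1\}^n$, where each strategy answers task $j$ with its first $j$ bits. Split the bits into $B+1$ blocks of length $g$. Client $k\le B+1$ is uniform on tasks $(k-1)g+1,\dots,kg$. Another $B+1$ clients hold only task $n$. Every task has pooled probability at least $1/(2n)$, and task $n$ has probability at least $1/2$.

*Centralized learner.* Its $N$ seeds include all tasks with probability at least $1-1/n$. Starting from the empty string, it repeatedly keeps all accepted one-bit extensions of its current strings. For a verifier in $\mathcal R_2$, this list has at most two members and contains the prefix of $f^\star$. After at most $4n\le N$ queries, any surviving string is a perfect strategy. Also $v_1\ge v_2$, because $\mathcal R_1\subseteq\mathcal R_2$.

*Federated protocol.* Draw $f^\star$ uniformly and let $R=\Gamma_{f^\star}$. Consider a modified run in which, during round $t$, every episode of a client $k>t$ is declared a failure. By induction, the record after round $t$ depends only on blocks $1,\dots,t$ and independent randomness.

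In round $t$, the attempts of clients $k>t$ are thus independent of block $t$. Each correct answer for those clients contains that block. So each attempt is wrongly declared a failure with probability at most $2^{-g}$, and the true and modified runs differ with probability at most $Q2^{-g}$.

The modified output is independent of block $B+1$, so it solves task $n$ with probability at most $2^{-g}$. The claimed bound holds on average over $f^\star$, and hence for some $f^\star$. ∎

**Proof of Theorem 4(b).** Tasks are uniform on $[n]$. Strategy $f^\circ$ always answers $0$. For $j,i\in[n]$, strategy $f_{j,i}$ answers $0$ on tasks $c<j$ and answers $(j,i)$ on tasks $c\ge j$.

A centralized learner sees every task with probability at least $1-1/n$. It tries $0$ on all tasks. If none is rejected, the target is $f^\circ$. Otherwise the first rejection reveals $j$, and $n$ more queries reveal $i$.

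Now let $R=\Gamma_{f^\circ}$, and deploy the strategies $f_{j,i}$ in lexicographic order. Their wrong answers are all different, and their sets of solved tasks never shrink. So $e_1=0$. However, $J(f_T)=(\lceil T/n\rceil-1)/n<T/n^2$. ∎

**Proof of Theorem 4(c).** The tasks are *probes* $(i,u)\in[n]\times\{0,1\}$ and one *final task*. Strategies are pairs $(b,z)\in\{0,1\}^n\times\{0,1\}^n$. On probe $(i,u)$, the strategy answers a special symbol YES if $b_i=u$, and answers $z$ otherwise. On the final task, it answers $b$.

Populations are indexed by $\sigma\in\{0,1\}^n$. One client is uniform on the probes $(i,\sigma_i)$, and nine clients hold only the final task.

*Centralized learner.* With $\lceil20n\log n\rceil$ seeds, it sees all $n$ probes with probability at least $1-1/n$. Asking YES on each reveals $b$, which solves the final task.

*Trainer that discards all-fail groups.* Draw $b,z,\sigma$ independently and uniformly, and let $R=\Gamma_{(b,z)}$. Condition on $I=\{i:b_i=\sigma_i\}$ and on $b_I$. The other bits of $b$ remain uniform.

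Consider a modified run that rejects every attempt on the final task and on probes with $i\notin I$. All groups on those tasks are discarded. The trainer's state is therefore independent of the bits of $b$ outside $I$. Each attempt on the final task, and the output's answer to it, is correct with probability at most $2^{-(n-|I|)}$.

The whole modified run is also independent of $z$. So each attempt on a probe outside $I$ is correct with probability at most $2^{-n}\le2^{-(n-|I|)}$.

By a union bound, the output of the true run solves the final task with probability at most

$$(Q+1)\,\mathbb E\,2^{-(n-|I|)}=(Q+1)(3/4)^n .$$

The probes have total weight $0.1$. The claimed bound thus holds on average, and hence for some $(b,z,\sigma)$. ∎
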